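\documentclass[10pt,aps,notitlepage,onecolumn,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The advantage of complex over real quantum correlations in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalised Grothendieck constant $K_G(3\mapsto2)$ measures by how much complex qubits can outperform real qubits in a bipartite correlation Bell inequality, or XOR game.
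We determine the corresponding advantage for all local dimensions, up to universal constant factors.
For $D\geq2$, the largest ratio between the values of such an inequality in complex dimension $D$ and in real dimension $n<2D$ is $1+\Theta(\min\{1-n/2D,\,1/\log 2n\})$.
Against complex dimension $n<D$, it is $1+\Theta(\min\{1-n/D,\,1/\log 2n\})$.
States are arbitrary and shared randomness is free.
In particular, the advantage of complex over real systems of the same dimension is $\Theta(1/\log D)$, and the doubling of the dimension in the standard real simulation is necessary for every $D\geq2$.
Moreover, correlation inequalities separate every dimension $D$ from $D-1$, with an optimal gap $\Theta(1/D)$.
The lower bounds come from Gram matrices with polynomially many settings.
\end{abstract}

\maketitle

\section{Introduction}

Tsirelson's reading of the Grothendieck inequality~\cite{Gro53,Tsi87} turned the study of two-party quantum correlators into a question about unit vectors.
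This translation is exact when the dimension of the quantum systems is free, but it forgets both the dimension and the field of scalars.
Gisin asked whether a Bell inequality could detect the field~\cite{Gis09}.
With two parties and unrestricted dimension it cannot: P\'al and V\'ertesi showed that real systems of dimension $2D$ reproduce everything that complex systems of dimension $D$ can do~\cite{PV08}, see also~\cite{MMG09}.
A difference can only appear under an additional constraint, such as independent sources in a network~\cite{RTW21} or, as here, a bound on the dimension.

For qubits, vectors still describe the bounded problem, and the advantage of complex over real systems is the generalised Grothendieck constant $K_G(3\mapsto2)$.
Designolle, V\'ertesi, and Pokutta proved that this constant is at most $1.1234$ and obtained a numerical lower bound close to $1.103$~\cite{DVP}.
They were motivated by two broader questions: how much is gained by using complex numbers, and how much by using a larger dimension?

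Beyond qubits, the available answers are much less precise.
Following~\cite{BPA08}, it was shown in~\cite{VP09,BBT11} that no finite dimension $n$ suffices for all correlation inequalities; these arguments compare $n$ with an exponentially larger dimension.
Slofstra found inequalities whose optimal violation requires a prescribed number of qubits~\cite{Slo11}.
Their robust analysis by Ostrev and Vidick~\cite{OV18} gives an advantage of order at least $\log^{-5}n$ when $D$ is a sufficiently large power of $n$.
All these works use Clifford algebras for the better strategy, which limits the dimensions that they can distinguish.
Indeed, Clifford generators only see powers of two, and they do not always see the field: $\RR^{16}$ and $\CC^{16}$ both carry nine anticommuting observables and no more.
Self-testing can certify any dimension~\cite{YN13,CGS17}, but these tests use more than two-outcome correlators.

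In this article, we answer both questions for correlation inequalities and for every pair of dimensions, up to universal constant factors.
The main case is that of comparable dimensions.
We replace the Gram matrix of a sphere, used in~\cite{Gro53,BBT11}, by the Gram matrix of random observables on $\CC^D$.
We then prove a dichotomy for the strategies that do well on this matrix.
Either their observables almost anticommute, which costs $1/\log n$, or they contain an approximate copy of $\CC^D$, which costs the fraction of the dimensions that are missing.

The constants and the main theorem are stated in Section~\ref{sec:prelim}.
The lower bounds are proven in Section~\ref{sec:lower}.
Section~\ref{sec:upper} gives the matching upper bounds, which follow quickly from the literature, and the consequences for Bell nonlocality.
We close with open questions in Section~\ref{sec:discussion}.

\section{Preliminaries}
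\label{sec:prelim}

An \emph{observable} is a self-adjoint matrix whose square is $\id$.
For a real matrix $M$ and $\FF\in\{\RR,\CC\}$, let
\begin{equation}
  Q_n^\FF(M)=\max\sum_{x,y}M_{xy}\langle\omega,(A_x\otimes B_y)\omega\rangle,
\end{equation}
where $\omega$ is a unit vector of $\FF^n\otimes\FF^n$ and $A_x,B_y$ are observables on $\FF^n$.
By convexity, nothing is gained from mixed states, shared randomness, or self-adjoint contractions in place of observables.
We study
\begin{equation}
  K_\FF(D\mapsto n)=\sup_{M\neq0}\frac{Q_D^\CC(M)}{Q_n^\FF(M)},
\end{equation}
the supremum running over matrices of all finite sizes.

These numbers extend the qubit constants of~\cite{DVP}: one has $K_\CC(2\mapsto1)=K_G(3)$ and $K_\RR(2\mapsto2)=K_G(3\mapsto2)$.
To see this, note that the state $\cos\vartheta|00\rangle+\sin\vartheta|11\rangle$ gives the correlator $a_3b_3+\sin2\vartheta\,(a_1b_1+a_2b_2)$ in suitable Bloch coordinates.
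This is the mean scalar product obtained when Bob multiplies $(b_1,b_2)$ by a random sign of mean $\sin2\vartheta$.
The observable $\id$ is represented by $(\pm\sin2\vartheta,0,\cos2\vartheta)$, with an independent fair sign common to both parties.
In the real case the second coordinate is absent.

\begin{theorem}\label{thm:main}
  There are universal constants $c,C>0$ such that, for all $D\geq2$,
  \begin{align}
    c\min\Big\{1-\frac{n}{2D},\frac1{\log2n}\Big\}&\leq K_\RR(D\mapsto n)-1\leq C\min\Big\{1-\frac{n}{2D},\frac1{\log2n}\Big\}&&\text{if }1\leq n<2D,\label{eqn:real}\\
    c\min\Big\{1-\frac{n}{D},\frac1{\log2n}\Big\}&\leq K_\CC(D\mapsto n)-1\leq C\min\Big\{1-\frac{n}{D},\frac1{\log2n}\Big\}&&\text{if }1\leq n<D.\label{eqn:complex}
  \end{align}
  The lower bounds are witnessed by positive semidefinite matrices $M$ with $O(D^8\log D)$ rows.
\end{theorem}

We use three known results, valid for every $M$ and all positive integers $D,n,k$:
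\begin{equation}
  Q_D^\CC(M)\leq2\,Q_1^\RR(M),\qquad Q_n^\CC(M)\leq Q_{2n}^\RR(M),\qquad Q_{2^k}^\CC(M)\geq(1-1/k)\,Q_D^\CC(M).
  \label{eqn:known}
\end{equation}
The first is Tsirelson's bound together with $K_G<2$~\cite{Tsi87,Kri79}, the second is~\cite[Lemma~A.2]{PV08}, and the third is~\cite[Theorem~2]{OV18}.
The second gives $K_\CC(D\mapsto n)\geq K_\RR(D\mapsto2n)$, so that the lower bound only has to be proven in the real case.

Throughout, $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_\op$ the operator norm, and $\|\cdot\|_1$ the trace norm.
We write $H_D$ for the real space of Hermitian $D\times D$ matrices, $\tau=\Tr/D$ for its normalised trace, and $X\circ Y=(XY+YX)/2$ for the Jordan product.
All constants, including those implicit in $O(\cdot)$, are universal.

\section{Lower bounds on $K_\RR(D\mapsto n)$}
\label{sec:lower}

Fix $n<2D$ and put $\eta=1-n/2D$.
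There are two obstacles to a sharp bound.
\begin{problem}
  Every correlation matrix has a Clifford realisation, so that correlators alone cannot certify the matrix algebra of $\CC^D$. How can a bound on the dimension be used to recover it?
\end{problem}
\begin{problem}
  The usual rounding to a maximally entangled state takes the square root of the error. How can arbitrary states be treated without this loss?
\end{problem}
The first is solved by the dichotomy of Section~\ref{sec:dichotomy}.
For the second, we keep the state in all estimates and only flatten its largest Schmidt coefficients, in Section~\ref{sec:flat}.
Until Section~\ref{sec:exact}, we assume that $D$ exceeds a sufficiently large universal constant $D_0$.

\subsection{The Gram matrix of random observables}
\label{sec:gram}

Let $\mu$ be the following law on the observables of $\CC^D$, invariant under unitary conjugation.
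If $D$ is odd, the trace is $1$.
If $D$ is even, the trace is $0$ with probability $3/4$ and $2$ with probability $1/4$.
From now on, $U$ and $V$ are independent with law $\mu$.
By invariance, $\EE\,V\otimes V$ is a combination of the swap and the identity.
The conditions $V^2=\id$ and $\EE(\Tr V)^2=1$ fix the two coefficients and give
\begin{equation}
  \EE\,V_{ij}V_{kl}=\frac{\delta_{il}\delta_{jk}}{D}.
  \label{eqn:moment}
\end{equation}
Thus the functions $\sqrt D\,V_{ij}$ are orthonormal, $\EE\,VXV=\tau(X)\id$, and $\EE\,\tau(XV)^2=\tau(X^2)/D^2$ for $X\in H_D$.

Let $\cL\subset L^2(\mu)$ consist of the functions $V\mapsto\tau(XV)$ with $X\in H_D$ traceless.
Our Bell functional is the orthogonal projection onto $\cL$, whose kernel is
\begin{equation}
  M(U,V)=D^2\big(\tau(UV)-\tau(U)\tau(V)\big).
  \label{eqn:kernel}
\end{equation}
We pass to a finite matrix in Section~\ref{sec:finite}.
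As in~\cite{BBT11}, positivity of the kernel will allow us to give both parties the same observables.

Accordingly, a \emph{strategy} of dimension $n$ consists of a real positive semidefinite $n\times n$ matrix $\sigma$ with $\|\sigma\|=1$, whose eigenvalues are the Schmidt coefficients, and of a Borel map $V\mapsto A(V)$ into the observables of $\RR^n$.
Let $\varphi$ be the entrywise projection of $A$ onto $\cL$.
It is a linear map from $H_D$ to real symmetric matrices, with $\varphi(\id)=0$.
The \emph{deficit} of the strategy is
\begin{equation}
  \eps=\|\sigma\|^2-\EE\Tr\big(\sigma\varphi(V)\sigma\varphi(V)\big)=1-\EE\|\sigma^{1/2}\varphi(V)\sigma^{1/2}\|^2,
  \label{eqn:deficit}
\end{equation}
and $\eps_n$ denotes the least deficit in dimension $n$.
By duality in $L^2(\mu)$,
\begin{equation}
  \sqrt{1-\eps_n}=\max_{\sigma,h,A}\EE\Tr\big(h(V)\sigma^{1/2}A(V)\sigma^{1/2}\big)=\max_{\sigma,h}\EE\|\sigma^{1/2}h(V)\sigma^{1/2}\|_1,
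  \label{eqn:dual}
\end{equation}
where $h$ runs over symmetric matrices with entries in $\cL$ such that $\EE\|h(V)\|^2\leq1$.
This also shows that $\eps_n$ is unchanged if the $A(V)$ are allowed to be symmetric contractions.

\begin{proposition}\label{prop:deficit}
  For $D\geq D_0$ and $n<2D$, we have $\eps_n\geq c\min\{\eta,1/\log2n\}$.
\end{proposition}

To prepare the proof, fix a strategy with deficit $\eps$.
Both $\EE\|\sigma^{1/2}A(V)\sigma^{1/2}\|^2$ and $\EE\|\varphi(V)\sigma\|^2$ are at least $1-\eps$, the former because $\varphi$ is a projection of $A$ and the latter by the Cauchy--Schwarz inequality.
Therefore
\begin{equation}
  \EE\|[A(V),\sigma]\|^2\leq2\eps\qquad\text{and}\qquad\EE\|(A(V)-\varphi(V))\sigma\|^2\leq\eps.
  \label{eqn:basic}
\end{equation}
We put $\kappa=(\eps+D^{-2})^{1/2}$ and, for random matrices or vectors, we write
\begin{equation}
  X\approx Y\qquad\text{when}\qquad\EE\|X-Y\|^2=O(\kappa^2).
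\end{equation}
This relation is preserved by averaging, and by multiplication with random matrices of bounded operator norm.
Finally, we set
\begin{equation}
  T(U,V)=A(U)\circ A(V)\qquad\text{and}\qquad\delta=\EE\|T(U,V)\sigma\|^2.
\end{equation}

\subsection{The cost of anticommutation}

Dimension bounds from approximate anticommutation go back to~\cite{Slo11,OV18}.
In the version that we need, entropy is accumulated as in Nayak's bound on random access codes~\cite{Nay99}, and errors are controlled by the spectral argument showing that Hilbert spaces have Markov type two~\cite{Bal92}.

\begin{lemma}\label{lem:entropy}
  Every strategy of dimension $n$ satisfies $\eps+\delta\geq c/\log2n$.
\end{lemma}

\begin{proof}
  Let $A,A_1,A_2,\ldots$ be independent copies of $A(V)$ and let $z_1,z_2,\ldots$ be independent fair bits.
  Put $w_k=A_k^{z_k}\cdots A_1^{z_1}$ and $p_k=(-1)^{z_1+\dots+z_k}$.
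  The maps $L_\pm(X)=(X\pm\EE\,AXA)/2$ are self-adjoint with spectrum in $[0,1]$, so that $1-L_\pm^k\leq k(1-L_\pm)$.
  For fixed $X$, we have $\EE\,w_kXw_k^T=L_+^k(X)$ and $\EE\,p_kw_kXw_k^T=L_-^k(X)$.
  Expanding the squares gives
  \begin{equation}
    \EE\|w_kX-Xw_k\|^2\leq\frac k2\,\EE\|AX-XA\|^2,\qquad\EE\|p_kw_kX-Xw_k\|^2\leq\frac k2\,\EE\|AX+XA\|^2.
  \end{equation}
  Write $A'=A_{k+1}$.
  Apply the first inequality to $X=\sigma$, and the second to $X=A'\sigma$, for which $AX+XA=2(A\circ A')\sigma-A'[A,\sigma]$.
  Comparing successively $A'w_k\sigma$, $A'\sigma w_k$, $p_kw_kA'\sigma$, and $p_kw_k\sigma A'$, we get
  \begin{equation}
    \EE\|p_kA'w_k\sigma A'-w_k\sigma\|^2\leq C(k+1)(\eps+\delta).
    \label{eqn:word}
  \end{equation}

  For fixed $A_1,A_2,\ldots$, let $\rho_k$ be the mixture, over the bits, of the pure states $|p_k\rangle\otimes w_k\sigma$ in the space $\CC^2\otimes\CC^{n\times n}$.
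  The observables
  \[
    O:|p\rangle\otimes X\mapsto p\,|p\rangle\otimes A'XA'\qquad\text{and}\qquad O':|p\rangle\otimes X\mapsto|{-p}\rangle\otimes A'X
  \]
  anticommute, and $\rho_{k+1}=(\rho_k+O'\rho_kO')/2$.
  Let $r_k$ be the probability that $O$ gives $-1$ on $\rho_k$; it is also the probability that $O$ gives $+1$ on $O'\rho_kO'$.
  Holevo's bound~\cite{Hol73} yields $S(\rho_{k+1})-S(\rho_k)\geq1-h_2(r_k)$, where $S$ and $h_2$ are the von Neumann and binary entropies in bits.
  By Eq.~\eqref{eqn:word}, $\EE\,r_k\leq C(k+1)(\eps+\delta)$.

  Take $m=\lfloor2\log_2(2n^2)\rfloor+1$.
  If $Cm(\eps+\delta)\leq1/10$, then concavity and $h_2(1/10)<1/2$ give $\EE\,S(\rho_m)\geq m/2>\log_2(2n^2)$, which is impossible in dimension $2n^2$.
\end{proof}

\subsection{Good strategies respect the Jordan product}

We now show that $A(U)\circ A(V)$ is close to a linear function of $U\circ V$.
Let $\cJ\subset L^2(\mu\otimes\mu)$ be the space of functions $f(U\circ V)$, where $f=\tau(H\,\cdot)$ with $H\in H_D$.
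Eq.~\eqref{eqn:moment} gives $\EE f(U\circ V)^2=(\tau(H^2)+\tau(H)^2)/2D^2$, whence
\begin{equation}
  \tfrac12\EE f(U)^2\leq\EE f(U\circ V)^2\leq\EE f(U)^2.
  \label{eqn:Jnorm}
\end{equation}
Functions in $\cJ$ are unchanged when $U$ is replaced by $VUV$.
The next lemma is a converse, with a constant independent of $D$.

\begin{lemma}\label{lem:gap}
  Let $B$ be a real symmetric bilinear form on $H_D$ with $B(\id,\cdot)=0$.
  With norms taken in $L^2(\mu\otimes\mu)$,
  \[
    \dist(B,\cJ)\leq C\|B(U-VUV,V)\|+C\|B\|/D.
  \]
\end{lemma}

\begin{proof}
  Write $B=B_0+B_1$, where $B_1$ is the projection of $B$ onto the forms $f(X\circ Y)+\tau(X)g(Y)+g(X)\tau(Y)$ with $f,g$ linear.
  In coordinates, $B(X,Y)=\sum B^{ab,cd}X_{ab}Y_{cd}$ and $\|B\|^2=D^{-2}\sum|B^{ab,cd}|^2$.
  Being symmetric, $B_0$ is orthogonal to all entries of $XY$, $YX$, $\tau(X)Y$, and $X\tau(Y)$.
  In other words, contracting any row index of $B_0$ with any of its column indices gives zero.

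  In particular $B_0(\id,\cdot)=0$, so that the functionals defining $B_1$ satisfy $f+g+g(\id)\tau=0$.
  As $g(\id)\tau$ is the projection of $g$ onto $\tau$ in $L^2(\mu)$, we get $\|g\|\leq\|f\|$.
  Since $\|\tau\|=1/D$, Eq.~\eqref{eqn:Jnorm} gives $\|B_1\|\geq(1/\sqrt2-2/D)\|f\|$, and so $\dist(B_1,\cJ)\leq2\|f\|/D=O(\|B\|/D)$.

  It remains to bound $B_0$.
  Averaging over $U$ gives
  \begin{equation}
    \EE\,B(VUV,V)B_0(U,V)=\frac1D\sum B^{ab,cd}B_0^{a'b',c'd'}\,\EE\,V_{ab'}V_{a'b}V_{cd}V_{c'd'}.
    \label{eqn:fourth}
  \end{equation}
  By Schur--Weyl duality, the last expectation is a sum over the $24$ matchings of the row indices $a,a',c,c'$ with the column indices $b',b,d,d'$.
  Each matching contributes a product of Kronecker symbols times a coefficient.
  Choosing four distinct row indices shows that each coefficient is itself the expectation of a product of four entries of $V$.

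  These coefficients are $O(D^{-2})$ by H\"older's inequality, because $\EE|V_{ij}|^4=O(D^{-2})$ for all $i,j$.
  For off-diagonal entries, this holds as $(V_{21},\ldots,V_{D1})$ has norm at most one and a unitarily invariant law.
  For diagonal entries, use $V_{11}=\tau(V)+\frac1D\sum_j(V_{11}-V_{jj})$, where $|\tau(V)|\leq2/D$ and where $V_{11}-V_{jj}$ has the law of $2\operatorname{Re}V_{1j}$ for $j\neq1$.

  A matching that joins two primed indices contracts $B_0$ and contributes nothing.
  The four remaining matchings join each index of $B$ to an index of $B_0$, rows with columns.
  Every term of $B_1$ contains a Kronecker symbol between a row and a column index, so it also contracts $B_0$ and drops out.
  By the Cauchy--Schwarz inequality, Eq.~\eqref{eqn:fourth} is therefore $O(D^{-3})\sum|B_0^{ab,cd}|^2=O(\|B_0\|^2/D)$.
  Hence
  \[
    \|B_0\|^2=\EE\,B(U,V)B_0(U,V)\leq\|B(U-VUV,V)\|\,\|B_0\|+O(\|B_0\|^2/D),
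  \]
  which concludes the proof since $D$ is large.
\end{proof}

Write the entrywise projection of $T$ onto $\cJ$ as $\psi(U\circ V)$, where $\psi$ is a linear map from $H_D$ to real symmetric matrices.

\begin{proposition}\label{prop:jordan}
  Every strategy satisfies $T(U,V)\sigma\approx\psi(U\circ V)\sigma$.
\end{proposition}

\begin{proof}
  For fixed $X$, we have $\EE\|\varphi(U)X\|^2\leq\EE\|A(U)X\|^2=\|X\|^2$.
  With Eq.~\eqref{eqn:basic} and the independence of $U$ and $V$, this gives
  \[
    A(U)A(V)\sigma\approx A(U)\sigma A(V)\approx\varphi(U)\sigma A(V)\approx\varphi(U)A(V)\sigma\approx\varphi(U)\varphi(V)\sigma.
  \]
  Define $B(X,Y)=(\varphi(X)\circ\varphi(Y))\sigma$ and $Z_V(X)=A(V)\varphi(X)\sigma+\varphi(X)\sigma A(V)$.
  It follows that
  \begin{equation}
    T(U,V)\sigma\approx B(U,V)\approx\tfrac12Z_V(U).
    \label{eqn:TBZ}
  \end{equation}

  We next show that $Z_V$ is small on the matrices that anticommute with $V$.
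  In a basis where $V=\id_k\oplus(-\id_l)$, let $W=\left(\begin{smallmatrix}0&J\\J^*&0\end{smallmatrix}\right)$, with $J:\CC^l\to\CC^k$ a uniformly random isometry.
  Then $W^2$ is a projection with $\tau(W^2)\geq1/2$.
  For an independent uniform $t\in[0,2\pi)$, put
  \[
    V_t=e^{tWV/2}\,V\,e^{-tWV/2}=V(\id-W^2)+\cos t\;VW^2+\sin t\;W.
  \]
  The pair $(V_t,\dot V_t)$ is unitarily conjugate to $(V,W)$ and has a unitarily invariant law, so the two pairs have the same law.

  Write $A_t=A(V_t)$ and let $\alpha$ be the part of degree at most one of the Fourier series of $t\mapsto A_t$.
  Both $\alpha$ and $\dot\alpha$ have operator norm at most $3$.
  Since $\varphi(V_t)$ is a trigonometric polynomial of degree at most one, Eq.~\eqref{eqn:basic} and Parseval's identity give
  \[
    \alpha\sigma\approx\varphi(V_t)\sigma\approx A_t\sigma\approx\sigma A_t\qquad\text{and}\qquad\sigma\dot\alpha\approx\dot\alpha\sigma\approx\varphi(\dot V_t)\sigma.
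  \]
  Hence $\alpha^2\sigma\approx\alpha\sigma A_t\approx\sigma$.
  The function $(\alpha^2-\id)\sigma$ is a trigonometric polynomial of degree at most two, so differentiation at most doubles its $L^2$ norm.
  Thus $(\alpha\dot\alpha+\dot\alpha\alpha)\sigma\approx0$.
  Moreover,
  \[
    \alpha\dot\alpha\sigma\approx\alpha\sigma\dot\alpha\approx A_t\sigma\dot\alpha\approx A_t\varphi(\dot V_t)\sigma\qquad\text{and}\qquad\dot\alpha\alpha\sigma\approx\dot\alpha\sigma A_t\approx\varphi(\dot V_t)\sigma A_t.
  \]
  Adding these relations shows that $Z_V(W)\approx0$.

  Given $V$, both $W$ and $U-VUV$ lie in the space of Hermitian matrices that anticommute with $V$.
  Their laws are invariant under $\mathrm U(k)\times\mathrm U(l)$, which acts irreducibly over $\RR$ on this space.
  Their second moments are therefore proportional, with a ratio at most $8$ since $\tau((U-VUV)^2)\leq4$.
  As $Z_V$ is linear, we obtain $Z_V(U-VUV)\approx0$.

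  The pair $(VUV,V)$ has the same law as $(U,V)$, so Eq.~\eqref{eqn:TBZ} now gives $B(U-VUV,V)\approx0$.
  We apply Lemma~\ref{lem:gap} to each entry of $B$ and sum the squares, using $\EE\|B(U,V)\|^2\leq1$.
  This shows that $B$, and hence $T\sigma$, is within $O(\kappa)$ of a matrix with entries in $\cJ$.
  The closest such matrix to $T\sigma$ is $\psi(U\circ V)\sigma$.
\end{proof}

\subsection{A spectral dichotomy}
\label{sec:dichotomy}

On $\CC^D\otimes\CC^n$, consider the Hermitian operators
\begin{equation}
  v=V\otimes\id,\qquad a=\id\otimes A(V),\qquad s=\sqrt D\,\id\otimes\sigma,\qquad\Phi=\EE\,va,\qquad\Psi=\EE\,V\otimes\psi(V).
\end{equation}
The operator $\Phi$ is a contraction.
It has the eigenvalue $1$ when $A(V)$ is the matrix $V$ acting on $\RR^{2D}$, and we will use its large eigenvalues to detect copies of $\CC^D$.

By Eq.~\eqref{eqn:moment} and Bessel's inequality, any matrix-valued function $F$ satisfies
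\begin{equation}
  D\,\|\EE\,V\otimes F(V)\|^2\leq\EE\|F(V)\|^2,\quad\text{with equality if $F$ is linear.}
  \label{eqn:bessel}
\end{equation}
Taking $F(V)=A(V)X$ for an $n\times n$ matrix $X$ gives
\begin{equation}
  \sqrt D\,\|\Phi(\id\otimes X)\|\leq\|X\|.
  \label{eqn:PhiX}
\end{equation}
Equivalently, $\Tr_1\Phi^2\leq\id/D$, where $\Tr_1$ is the trace over $\CC^D$.
Since $\EE\,v\Phi^2v=\frac1D\id\otimes\Tr_1\Phi^2$, every fixed vector or operator $Y$ satisfies
\begin{equation}
  \EE\|\Phi vY\|^2\leq\|Y\|^2/D^2.
  \label{eqn:Phiv}
\end{equation}
From Eqs.~\eqref{eqn:basic}, \eqref{eqn:Jnorm}, \eqref{eqn:bessel}, and \eqref{eqn:PhiX}, we also have
\begin{equation}
  \|\Phi\|^2\leq n/D<2,\qquad\|\Phi s\|\leq1,\qquad\|\Psi s\|^2\leq2\delta\leq2,\qquad\Phi s\approx s\Phi.
  \label{eqn:norms}
\end{equation}
The first of these bounds is the main use of the assumption $n<2D$.

The map $U\mapsto U\circ V$ is self-adjoint, so Eq.~\eqref{eqn:moment} gives $\EE_U\,U\otimes\psi(U\circ V)=\EE_U\,(U\circ V)\otimes\psi(U)=v\circ\Psi$.
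Also, $\EE_U\,U\otimes T(U,V)=a\circ\Phi$.
By Eq.~\eqref{eqn:bessel}, Proposition~\ref{prop:jordan} therefore becomes
\begin{equation}
  (a\Phi+\Phi a)s\approx(v\Psi+\Psi v)s.
  \label{eqn:key}
\end{equation}
Both sides of the dichotomy follow from this relation.

\begin{proposition}\label{prop:small}
  If $\|\Phi\|_\op\leq0.9$, then $\delta=O(\eps+1/D)$.
\end{proposition}

\begin{proof}
  Put $\chi=\|\Phi^2s\|$.
  We first bound $\delta$ in terms of $\chi$.
  Multiplying Eq.~\eqref{eqn:key} on the left by $v$ and averaging gives
  \begin{equation}
    (\Phi^2+\Xi)s\approx(\Psi+\Psi_0)s,\qquad\text{where}\quad\Xi=\EE\,v\Phi a\quad\text{and}\quad\Psi_0=\EE\,v\Psi v.
    \label{eqn:Psi}
  \end{equation}
  The operator $\Psi_0s$ is an orthogonal projection of $\Psi s$, so that $\|\Psi s\|\leq\|(\Psi+\Psi_0)s\|$.
  Transposing the first factor of $\Xi=\EE\,VU\otimes A(U)A(V)$ gives the complex conjugate of $\Phi^2$, because $A$ is real.
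  Thus $\|\Xi s\|=\chi$.
  With Proposition~\ref{prop:jordan} and Eqs.~\eqref{eqn:Jnorm} and \eqref{eqn:bessel}, we obtain
  \begin{equation}
    \sqrt\delta\leq\|\Psi s\|+O(\kappa)\leq2\chi+O(\kappa).
    \label{eqn:deltachi}
  \end{equation}

  Next, Eq.~\eqref{eqn:Phiv} gives $\Phi\Psi_0s=\EE\,\Phi v(\Psi s)v\approx0$.
  By Eq.~\eqref{eqn:PhiX} we have $\Phi as\approx\Phi sa$, so that similarly $\Phi\Xi s\approx\EE\,\Phi v(\Phi s)a\approx0$.
  Hence Eq.~\eqref{eqn:Psi} implies $\Phi\Psi s\approx\Phi^3s$.
  Multiplying Eq.~\eqref{eqn:key} on the left by $a$ and averaging now gives
  \[
    \Phi s+\EE\,a\Phi as\approx\Phi^3s+\EE\,a\Psi vs.
  \]
  We apply the functional $Y\mapsto\Tr(\Phi^3sY)$, whose norm is at most $\chi$.
  Three of the four terms are
  \begin{gather*}
    \Tr(\Phi^3s\Phi s)=\chi^2+\Tr(s\Phi^3[s,\Phi])=\chi^2+O(\kappa\chi),\qquad|\Tr(\Phi^3s\Phi^3s)|\leq0.81\chi^2,\\
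    \EE\Tr(\Phi^3sa\Psi vs)=\EE\Tr(\Phi^2sa\cdot\Psi sv\Phi)=O(\chi/D),
  \end{gather*}
  the last estimate being the adjoint of Eq.~\eqref{eqn:Phiv}.
  For the fourth term, let $(R_k)$ be an orthonormal eigenbasis of $\Phi$, with eigenvalues $\lambda_k$, and put $\xi_k=sR_k$.
  We get
  \begin{equation}
    0.19\chi^2\leq\sum_k|\lambda_k|^3\,\big|\EE\langle a\xi_k,\Phi a\xi_k\rangle\big|+O(\kappa\chi).
    \label{eqn:chi}
  \end{equation}

  To bound the sum, we show that $a\xi$ is spread over many directions.
  Fix $\xi$, let $A$ and $T$ act on the second tensor factor, and put $z=\langle A(U)\xi,A(V)\xi\rangle$ and $G=\operatorname{Re}z=\langle\xi,T(U,V)\xi\rangle$.
  Since $\EE z^2=\|\EE\,a\xi\otimes a\xi\|^2\geq0$, we have
  \[
    \|\EE\,(a\xi)(a\xi)^*\|^2=\EE|z|^2\leq2\,\EE G^2.
  \]
  With $\|\Phi\|^2\leq2$, this gives $|\EE\langle a\xi,\Phi a\xi\rangle|\leq2(\EE G^2)^{1/2}$.

  As an operator on $L^2(\mu)$, the kernel $G$ is positive semidefinite with trace $\|\xi\|^2$.
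  By Eq.~\eqref{eqn:moment}, the kernel $\tau(H(U\circ V))$ represents the map $X\mapsto D^{-2}H\circ X$.
  Its operator norm is thus at most $\|H\|_\op/D^2$, while by Eq.~\eqref{eqn:Jnorm} its $L^2$ norm is at least $\|H\|_\op/\sqrt{2D^3}$.
  It follows that the projection of $G$ onto $\cJ$ has norm at most $\sqrt{2/D}\,\|\xi\|^2$.
  The remainder of $G$ is $\langle\xi,\Delta\xi\rangle$, with $\Delta=\id\otimes(T(U,V)-\psi(U\circ V))$.
  Therefore
  \[
    |\EE\langle a\xi,\Phi a\xi\rangle|\leq2\|\xi\|\Big(\sqrt{2/D}\,\|\xi\|+(\EE\|\Delta\xi\|^2)^{1/2}\Big).
  \]
  Finally, we have
  \[
    \sum_k\lambda_k^4\|\xi_k\|^2=\chi^2,\qquad\sum_k\lambda_k^2\|\xi_k\|^2\leq1,\qquad\sum_k\lambda_k^2\,\EE\|\Delta\xi_k\|^2=\EE\|\Delta s\Phi\|^2=O(\kappa^2),
  \]
  where the last bound combines Proposition~\ref{prop:jordan} with the adjoint of Eq.~\eqref{eqn:PhiX}.
  By the Cauchy--Schwarz inequality, the sum in Eq.~\eqref{eqn:chi} is $O(\chi(\kappa+D^{-1/2}))$.
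  Hence $\chi=O(\kappa+D^{-1/2})$, and Eq.~\eqref{eqn:deltachi} concludes the proof.
\end{proof}

For large eigenvalues, we identify a vector $Y\in\CC^D\otimes\CC^n$ with a complex $D\times n$ matrix, and then with a real-linear map $\RR^n\to\CC^D=\RR^{2D}$.
The vectors $vY$, $aY$, and $sY$ become $VY$, $YA(V)$, and $\sqrt D\,Y\sigma$.
The transpose $Y^T$ and the norm $\|Y\|_\op$ refer to this real map.
Eq.~\eqref{eqn:moment} gives $\EE(\operatorname{Re}\langle y,Vw\rangle)^2=(\|y\|^2\|w\|^2+\operatorname{Re}(\langle y,w\rangle^2))/2D$.
Summing over the columns $y$ of $Y$, we find that every unit vector $w\in\CC^D$ satisfies
\begin{equation}
  \EE\|Y^TVw\|^2=\frac{\|Y\|^2+\|Y^Tw\|^2-\|Y^T(iw)\|^2}{2D}.
  \label{eqn:realcov}
\end{equation}
If $R$ is a unit eigenvector of $\Phi$ with eigenvalue $\lambda$, then $\lambda R^Tw=\EE\,A(V)R^TVw$.
By Eq.~\eqref{eqn:realcov}, this gives $2D\lambda^2\|R^Tw\|^2\leq1+\|R^Tw\|^2$.
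For $|\lambda|\geq0.6$, we conclude that
\begin{equation}
  \|R\|_\op^2\leq\frac1{2D\lambda^2-1}\qquad\text{and}\qquad\|\rho_R\|_\op\leq2\|R\|_\op^2=O(1/D),
  \label{eqn:spread}
\end{equation}
where $\rho_R=\Tr_1|R\rangle\langle R|$.
The factor $2$ comes from splitting a vector of $\CC^n$ into its real and imaginary parts.

\begin{proposition}\label{prop:large}
  If $R$ is a unit eigenvector of $\Phi$ whose eigenvalue satisfies $|\lambda|>0.9$, then $\eta\|sR\|^2=O(\eps+D^{-2})$.
\end{proposition}

\begin{proof}
  We first show that $\|(\lambda+\Phi)^{-1}\|_\op\leq10/3$.
  Otherwise, there is a unit eigenvector $R'$ whose eigenvalue has the opposite sign and modulus at least $0.6$.
  Let $P=|R\rangle\langle R|-|R'\rangle\langle R'|$, and let $\Gamma$ denote transposition of the second factor.
  The Schmidt decomposition shows that $\||R\rangle\langle R|^\Gamma\|_\op=\|\rho_R\|_\op$, so that $\Tr(PP^\Gamma)=O(1/D)$ by Eq.~\eqref{eqn:spread}.
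  Since $A$ is symmetric, $\Phi^\Gamma=\Phi$.
  This leads to the contradiction
  \[
    1.5\leq|\Tr\Phi P|\leq\|\Phi\|\,\big\|\tfrac12(P+P^\Gamma)\big\|\leq\sqrt2+O(1/D).
  \]

  Put $Y=sR$ and $Y'=s\Psi R/\lambda$, and note that $\|Y'\|\leq2$.
  Applying the adjoint of Eq.~\eqref{eqn:key} to $R$ gives
  \[
    s(\lambda+\Phi)aR\approx\lambda vY'+s\Psi vR.
  \]
  We have $\EE\,v|R\rangle\langle R|v=\frac1D\id\otimes\rho_R$, so that $\EE\|s\Psi vR\|^2\leq\|s\Psi\|^2\|\rho_R\|_\op/D=O(D^{-2})$.
  Moreover, $\Phi vY'\approx0$ by Eq.~\eqref{eqn:Phiv}, and $saR\approx asR$ by Eqs.~\eqref{eqn:basic} and \eqref{eqn:spread}.
  Together with $s\Phi\approx\Phi s$, this gives $(\lambda+\Phi)aY\approx(\lambda+\Phi)vY'$.
  Inverting $\lambda+\Phi$, we arrive at
  \begin{equation}
    YA(V)\approx VY'.
    \label{eqn:intertwine}
  \end{equation}

  The left-hand side has its range in a fixed subspace of $\RR^{2D}$ of dimension at most $n$.
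  Choose vectors $w_1,\ldots,w_r$, orthonormal in $\RR^{2D}$, with $Y^Tw_j=0$ and $r=2D-n=2D\eta$.
  Eqs.~\eqref{eqn:realcov} and \eqref{eqn:intertwine} give
  \[
    \eta\|Y'\|^2-\frac1{2D}\sum_j\|Y'^T(iw_j)\|^2\leq\sum_j\EE\|Y'^TVw_j\|^2=O(\kappa^2).
  \]
  Using $Y'\approx VYA(V)$ and Eq.~\eqref{eqn:realcov} once more,
  \[
    \sum_j\|Y'^T(iw_j)\|^2\leq2\sum_j\EE\|Y^TV(iw_j)\|^2+O(\kappa^2)\leq4\eta\|Y\|^2+O(\kappa^2).
  \]
  Finally, Eq.~\eqref{eqn:intertwine} implies $\|Y'\|^2\geq\frac12\|Y\|^2-O(\kappa^2)$.
  Altogether, $\eta\,(\frac12-\frac2D)\|Y\|^2=O(\kappa^2)$.
\end{proof}

\subsection{Flattening the state}
\label{sec:flat}

Proposition~\ref{prop:large} is only useful if the state gives enough weight to $R$.
We ensure this by cutting the Schmidt coefficients, using the standard contraction property of Dirichlet forms.

\begin{proof}[Proof of Proposition~\ref{prop:deficit}]
  Suppose first that a strategy has $\|\Phi\|_\op\leq0.9$.
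  By Lemma~\ref{lem:entropy} and Proposition~\ref{prop:small}, $\eps+1/D$ is at least a constant times $1/\log2n$.
  Since $n<2D$ and $D$ is large, we get
  \begin{equation}
    \eps\geq c/\log2n.
    \label{eqn:logcase}
  \end{equation}
  This always applies when $n<D$, because an eigenvalue with $|\lambda|>0.9$ would give $1=\|R\|^2\leq n/(1.62D-1)<1$ by Eq.~\eqref{eqn:spread}.

  Now let $D\leq n<2D$ and take a strategy with deficit $\eps_n$.
  In an eigenbasis of $\sigma$, put $m_{ij}=\EE\,\varphi(V)_{ij}^2$.
  Then $\sum_jm_{ij}\leq\sum_j\EE A(V)_{ij}^2=1$, and the quadratic form in Eq.~\eqref{eqn:deficit} reads
  \[
    \sum_i\Big(1-\sum_jm_{ij}\Big)\sigma_i^2+\frac12\sum_{i,j}m_{ij}(\sigma_i-\sigma_j)^2.
  \]
  Let $t$ be the $D$-th largest eigenvalue of $\sigma$.
  This form does not increase when $\sigma$ is replaced by $(\sigma-t)_+$ or by $\min\{\sigma,t\}$.
  These two matrices add up to $\sigma$, so one of them has norm at least $1/2$.
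  Once normalised, it gives a strategy with deficit at most $4\eps_n$.

  If it is the first one, its rank $n'$ is less than $D$.
  Compressing $A$ to its range gives $4\eps_n\geq\eps_{n'}\geq c/\log2n$.

  If it is the second one, the largest eigenvalue of the new $\sigma$ is at least $1/\sqrt n$ and has multiplicity at least $D$.
  Either Eq.~\eqref{eqn:logcase} applies, or $\Phi$ has a unit eigenvector $R$ with $|\lambda|>0.9$.
  In the latter case, the top eigenspace of $\sigma$ has codimension at most $n-D$, so Eq.~\eqref{eqn:spread} gives
  \[
    \|sR\|^2=D\|R\sigma\|^2\geq\frac Dn\Big(1-\frac{n-D}{1.62D-1}\Big)\geq\frac16.
  \]
  Proposition~\ref{prop:large} yields $\eta=O(\eps_n+D^{-2})$.
  As $\eta\geq1/2D$ and $D$ is large, we conclude that $\eps_n\geq c\eta$.
\end{proof}

\subsection{Obtaining finite matrices}
\label{sec:finite}

Draw $V_1,\ldots,V_m$ independently from $\mu$ and put $M_{xy}=M(V_x,V_y)/m^2$, with the kernel of Eq.~\eqref{eqn:kernel}.
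Thus $M=D^2P/m^2$, where $P$ is the Gram matrix, with respect to $\tau$, of the traceless parts of the $V_x$.
The matrix $P$ has rank at most $D^2$ and diagonal entries at least $1-4/D^2$.
The observables $V_x$ and $V_y^T$, measured on the maximally entangled state of $\CC^D\otimes\CC^D$, give the correlators $\tau(V_xV_y)=P_{xy}+\tau(V_x)\tau(V_y)$.
As $P$ is positive semidefinite,
\begin{equation}
  Q_D^\CC(M)\geq\frac{D^2}{m^2}\Tr P^2\geq\frac{(\Tr P)^2}{m^2}\geq1-\frac8{D^2}.
  \label{eqn:honest}
\end{equation}

In its Schmidt bases, a real state gives correlators $\Tr(\sigma A_x\sigma B_y)$.
Let $(f_k)$ be an orthonormal basis of $\cL$, so that $M(U,V)=\sum_kf_k(U)f_k(V)$.
The value of $M$ is then the scalar product of the family $\big(\frac1m\sum_xf_k(V_x)\sigma^{1/2}A_x\sigma^{1/2}\big)_k$ with its analogue for Bob.
Bounding the two norms by duality gives
\begin{equation}
  \sqrt{Q_n^\RR(M)}\leq\max_{\sigma,h}\frac1m\sum_x\|\sigma^{1/2}h(V_x)\sigma^{1/2}\|_1,
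\end{equation}
which is the empirical version of Eq.~\eqref{eqn:dual}.

Since $\|h(V)\|^2\leq M(V,V)\leq D^2$, H\"older's inequality shows that each summand lies in $[0,D]$.
It also shows that each summand is $2D$-Lipschitz in $h$, for the $L^2$ norm, and in $\sigma^{1/2}$, for the Schatten $4$-norm.
These parameters lie in unit balls of total dimension at most $4D^4$.
For a small constant $\theta>0$, they admit a $\theta/D^2$-net of size $(3D^2/\theta)^{4D^4}$.
At each point of the net, Hoeffding's inequality bounds the probability that the average exceeds its mean by $\theta/D$ by $\exp(-2m\theta^2/D^4)$.
Hence there is a sample of size $m=O(D^8\log D)$ such that
\begin{equation}
  \sqrt{Q_n^\RR(M)}\leq\sqrt{1-\eps_n}+5\theta/D.
\end{equation}
Proposition~\ref{prop:deficit} gives in particular $\eps_n\geq c/2D$.
For $\theta$ small enough and $D$ large, we therefore have $Q_n^\RR(M)\leq1-\eps_n/2$, and Eq.~\eqref{eqn:honest} yields $Q_D^\CC(M)/Q_n^\RR(M)\geq1+\eps_n/4$.
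This is the lower bound of Eq.~\eqref{eqn:real} for $D\geq D_0$.

\subsection{Exact separation in all dimensions}
\label{sec:exact}

Only finitely many pairs $(D,n)$ remain.
After decreasing $c$, it suffices to prove a strict inequality for each of them.

\begin{proposition}\label{prop:exact}
  For every $D\geq2$, there is a positive semidefinite matrix $M$ with $Q_{2D-1}^\RR(M)<Q_D^\CC(M)$.
\end{proposition}

\begin{proof}
  Choose a finite set $\mathcal V$ of observables on $\CC^D$ such that every polynomial of degree at most two on $H_D$ that vanishes on $\mathcal V$ vanishes on all observables.
  Such a set exists because these polynomials form a finite-dimensional space.
  Let $|\mathcal V|M$ be the orthogonal projection of $\RR^{\mathcal V}$ onto the restrictions of linear functionals.
  The correlators $\tau(UV)$ show that $Q_D^\CC(M)\geq1$.

  Suppose that $Q_{2D-1}^\RR(M)\geq1$.
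  By the Cauchy--Schwarz inequality, both parties may use the same observables.
  The derivation of Eq.~\eqref{eqn:basic} then applies with $\eps=0$.
  Restricting to the range of $\sigma$, we obtain a linear map $\varphi$ from $H_D$ to the real symmetric matrices of some size $n\leq2D-1$, such that $\varphi(V)^2=\id$ on $\mathcal V$, and hence for every observable.

  Put $\psi(X)=\varphi(\id)\circ\varphi(X)$.
  For a projection $P$, the choice $V=\id-2P$ gives $\varphi(P)^2=\psi(P)$.
  Applying this to a sum shows that $\varphi(P)\circ\varphi(P')=0$ for orthogonal projections $P,P'$.
  By the spectral theorem and polarisation,
  \begin{equation}
    \varphi(X)\circ\varphi(Y)=\psi(X\circ Y)\qquad\text{for all }X,Y\in H_D.
    \label{eqn:exactjordan}
  \end{equation}
  In particular, $\psi$ is positive and unital.
  Each unit vector $\xi\in\RR^n$ thus defines a density matrix $\rho_\xi$ on $\CC^D$ through $\Tr(\rho_\xi X)=\xi^T\psi(X)\xi$, and we have $\|\varphi(X)\xi\|^2=\Tr(\rho_\xi X^2)$.
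  If $\rho_\xi$ has rank $r$, the map $X\mapsto\varphi(X)\xi$ therefore has rank $D^2-(D-r)^2$.
  This is $2D-1$ for $r=1$ and at least $2D$ for $r\geq2$.
  Hence $n=2D-1$, and every $\rho_\xi$ is pure.

  A projection $P$ of even rank is the common square of two anticommuting Hermitian matrices.
  By Eq.~\eqref{eqn:exactjordan}, their images under $\varphi$ anticommute and are invertible on the range of $\psi(P)$, so that this range has even dimension.
  As $\psi(\id)$ has odd rank, $D$ is odd.
  It follows that $E_x=\ker\psi(\id-xx^*)$ has odd dimension for every unit vector $x\in\CC^D$.
  The unit vectors of $E_x$ are exactly the $\xi$ with $\rho_\xi=xx^*$.

  Fix unit vectors $y\perp x$ and $\xi'\in E_y$, and let $\xi\in E_x$ be a unit vector.
  Then $\psi(xx^*)$ fixes $\xi$ and annihilates $\xi'$, while $\psi(yy^*)$ does the opposite.
  Therefore $\zeta=(\xi+\xi')/\sqrt2$ is a unit vector with $x^*\rho_\zeta x=y^*\rho_\zeta y=1/2$.
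  As $\rho_\zeta$ is pure, extending $\psi$ complex-linearly gives
  \[
    \tfrac12=|x^*\rho_\zeta y|=|\xi^T\psi(yx^*)\xi'|.
  \]
  The real-linear map $\xi\mapsto\xi^T\psi(yx^*)\xi'$ thus injects $E_x$ into $\CC$, so that every $E_x$ is a line.
  Consequently, $\pm\xi\mapsto\rho_\xi$ is a continuous bijection from $\RR\mathrm P^{2D-2}$ onto $\CC\mathrm P^{D-1}$, and by compactness a homeomorphism.
  This is impossible, since only the second space is simply connected.
\end{proof}

\section{Upper bounds and consequences}
\label{sec:upper}

\subsection{Bounds arising from the literature}

For $n\geq8$, let $k=\lfloor\log_2n\rfloor-1$.
Eq.~\eqref{eqn:known} gives $Q_n^\FF(M)\geq Q_{2^k}^\CC(M)\geq(1-1/k)Q_D^\CC(M)$ for both fields.
For $n<8$, we use $K_\FF\leq2$.
In all cases,
\begin{equation}
  K_\FF(D\mapsto n)\leq1+C/\log2n.
\end{equation}

\subsection{Truncating the state}

Let $N=D$ if $\FF=\CC$ and $N=2D$ if $\FF=\RR$, so that $q=Q_N^\FF(M)\geq Q_D^\CC(M)$.
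Consider the operator $\mathcal B=\sum_{x,y}M_{xy}A_x\otimes B_y$ and the state $\omega$ that attain $q$.
Then $\omega$ is an eigenvector of $\mathcal B$ with eigenvalue $q$, and $\mathcal B\geq-q$ because Alice can flip all her outcomes.
Hence $\mathcal B\geq q(2\omega\omega^*-\id)$.

Keep the $n$ largest Schmidt coefficients of $\omega$ and normalise.
The resulting state has squared overlap at least $n/N$ with $\omega$.
Compressing the observables to its supports gives $Q_n^\FF(M)\geq(2n/N-1)q$.
We use this when $n\geq3N/4$, and $K_\FF\leq2$ otherwise, to get
\begin{equation}
  K_\FF(D\mapsto n)\leq1+4(1-n/N)\qquad\text{for }n<N.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Implications for Bell nonlocality}

By convex duality, $1/K_\FF(D\mapsto n)$ is a critical visibility.
It is the largest factor $\nu$ such that every matrix of correlators from complex dimension $D$, once multiplied by $\nu$, can be produced in dimension $n$ over $\FF$ with shared randomness.
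Three cases of Theorem~\ref{thm:main}, each valid for all $D\geq2$, are worth singling out:
\begin{equation}
  K_\RR(D\mapsto D)=1+\Theta\Big(\frac1{\log D}\Big),\qquad K_\RR(D\mapsto2D-1)=1+\Theta\Big(\frac1D\Big),\qquad K_\CC(D\mapsto D-1)=1+\Theta\Big(\frac1D\Big).
\end{equation}
The first says that the advantage of complex over real qubits persists in every dimension, and decays only as the inverse of the number of qubits.
The second says that the real simulation of~\cite{PV08,MMG09} cannot save a single dimension, even if it only has to reproduce correlators.
The third provides, for every dimension, a witness in the sense of~\cite{BPA08} that uses only correlators and has the best possible order of robustness among such witnesses.

\section{Discussion}
\label{sec:discussion}

We determined the order of the advantage that complex systems have, in correlation inequalities, over real or smaller ones.
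Up to constants, two simulations suffice: rounding to a Clifford strategy and discarding the smallest Schmidt coefficients.
The second takes over when the fraction of missing dimensions falls below about $1/\log D$.

We did not optimise the constants, and our argument gives no new numerical information on $K_G(3\mapsto2)$.
It would be interesting to know whether $(K_\RR(D\mapsto D)-1)\log D$ has a limit, and how few settings are needed to reach the right order.
For small $D$, the Gram matrix of a symmetric family of observables is a natural input for the Frank--Wolfe method of~\cite{DVP}, and could lead to explicit witnesses for complex qutrits.
Finally, our logarithmic upper bound relies on Tsirelson's description of correlators.
We make no such claim for Bell inequalities with marginals or with more outcomes, where the advantage may be larger.

\begin{thebibliography}{99}
\bibitem{Gro53} A.~Grothendieck, \emph{R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques}, Bol. Soc. Mat. S\~ao Paulo \textbf{8}, 1 (1953).
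\bibitem{Tsi87} B.~S.~Tsirelson, \emph{Quantum analogues of the Bell inequalities. The case of two spatially separated domains}, J. Soviet Math. \textbf{36}, 557 (1987).
\bibitem{Gis09} N.~Gisin, \emph{Bell inequalities: many questions, a few answers}, arXiv:quant-ph/0702021.
\bibitem{PV08} K.~F.~P\'al and T.~V\'ertesi, \emph{Efficiency of higher dimensional Hilbert spaces for the violation of Bell inequalities}, Phys. Rev. A \textbf{77}, 042105 (2008), arXiv:0712.4320.
\bibitem{MMG09} M.~McKague, M.~Mosca, and N.~Gisin, \emph{Simulating quantum systems using real Hilbert spaces}, Phys. Rev. Lett. \textbf{102}, 020505 (2009).
\bibitem{RTW21} M.-O.~Renou et al., \emph{Quantum theory based on real numbers can be experimentally falsified}, Nature \textbf{600}, 625 (2021).
\bibitem{DVP} S.~Designolle, T.~V\'ertesi, and S.~Pokutta, \emph{Better bounds on finite-order Grothendieck constants}, arXiv:2409.03739.
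\bibitem{BPA08} N.~Brunner, S.~Pironio, A.~Ac\'in, N.~Gisin, A.~A.~M\'ethot, and V.~Scarani, \emph{Testing the dimension of Hilbert spaces}, Phys. Rev. Lett. \textbf{100}, 210503 (2008).
\bibitem{VP09} T.~V\'ertesi and K.~F.~P\'al, \emph{Bounding the dimension of bipartite quantum systems}, Phys. Rev. A \textbf{79}, 042106 (2009).
\bibitem{BBT11} J.~Bri\"et, H.~Buhrman, and B.~Toner, \emph{A generalized Grothendieck inequality and nonlocal correlations that require high entanglement}, Commun. Math. Phys. \textbf{305}, 827 (2011), arXiv:0901.2009.
\bibitem{Slo11} W.~Slofstra, \emph{Lower bounds on the entanglement needed to play XOR non-local games}, J. Math. Phys. \textbf{52}, 102202 (2011).
\bibitem{OV18} D.~Ostrev and T.~Vidick, \emph{Entanglement of approximate quantum strategies in XOR games}, Quantum Inf. Comput. \textbf{18}, 617 (2018), arXiv:1609.01652.
\bibitem{YN13} T.~H.~Yang and M.~Navascu\'es, \emph{Robust self-testing of unknown quantum systems into any entangled two-qubit states}, Phys. Rev. A \textbf{87}, 050102(R) (2013).
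\bibitem{CGS17} A.~Coladangelo, K.~T.~Goh, and V.~Scarani, \emph{All pure bipartite entangled states can be self-tested}, Nat. Commun. \textbf{8}, 15485 (2017).
\bibitem{Kri79} J.-L.~Krivine, \emph{Constantes de Grothendieck et fonctions de type positif sur les sph\`eres}, Adv. Math. \textbf{31}, 16 (1979).
\bibitem{Nay99} A.~Nayak, \emph{Optimal lower bounds for quantum automata and random access codes}, Proc. 40th IEEE FOCS, 369 (1999).
\bibitem{Bal92} K.~Ball, \emph{Markov chains, Riesz transforms and Lipschitz maps}, Geom. Funct. Anal. \textbf{2}, 137 (1992).
\bibitem{Hol73} A.~S.~Holevo, \emph{Bounds for the quantity of information transmitted by a quantum communication channel}, Probl. Inf. Transm. \textbf{9}, 177 (1973).
\end{thebibliography}

\end{document}
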